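\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref,fullpage}
\usepackage{algpseudocode,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Midpoint Proof for Semi-Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Kone\v{c}n\'y and Richt\'arik that S2GD (Semi-Stochastic Gradient Descent) converges linearly on a strongly convex average of smooth convex losses. The assumptions, the range of parameters and the rate are unchanged. The main work in such a proof is to bound the second moment of the search direction. This is usually done by splitting the direction at the minimizer and combining a co-coercivity lemma, Young's inequality and a variance identity. We replace all of these with one application of convexity, to two random points whose midpoint is not random. The proof starts from the definitions and uses no outside result.
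\end{abstract}

\section{Introduction}

Fitting a model to $n$ examples often amounts to solving
\begin{equation}\label{eq:main}
\min_{x\in\R^d} f(x), \qquad f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with losses $f_i$ that are convex and $L$-smooth, and an average $f$ that is $\mu$-strongly convex. We write $x_*$ for the minimizer. The S2GD method of Kone\v{c}n\'y and Richt\'arik \cite{KR} occasionally computes a full gradient $g=f'(x)$. In between, it moves its current point $y$ against the direction
\begin{equation}\label{eq:G}
G\eqdef g+f_i'(y)-f_i'(x),
\end{equation}
where $i$ is a uniformly random index. The main result of their paper \cite[Theorem~4]{KR} is an explicit linear rate for this method.

\subsection{Motivation}

The proof of that result has two parts.

\begin{enumerate}
\item \emph{Second moment.} One shows that
\begin{equation}\label{eq:moment}
\Exp\|G\|^2\le 4L\,[f(y)-f(x_*)]+4(L-\mu)\,[f(x)-f(x_*)].
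\end{equation}
The standard argument first establishes the co-coercivity inequality
\begin{equation}\label{eq:coco}
\|f_i'(z)-f_i'(x_*)\|^2\le 2L\,[f_i(z)-f_i(x_*)-\langle f_i'(x_*),z-x_*\rangle].
\end{equation}
It then adds and subtracts $f_i'(x_*)$ in \eqref{eq:G} and separates the two resulting pieces by Young's inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Finally, it rewrites one piece by the variance identity and bounds each piece by averaging \eqref{eq:coco}.

\item \emph{Summation.} One expands $\|y-hG-x_*\|^2$, where $h$ is the stepsize, and sums over the steps, as for any stochastic gradient method.
\end{enumerate}

Everything specific to variance reduction lies in the first part. We show that this whole part can be done with about the effort normally spent on proving \eqref{eq:coco} alone.

\subsection{Brief literature review}

The argument above originates in the analysis of SVRG by Johnson and Zhang \cite{JZ}. Geometric weights on the inner iterates and the factor $L-\mu$ were added in \cite{KR}. The shortest proofs we know, such as those of Bubeck \cite[Section~6.3]{Bubeck} and, recently, Lodhi \cite{Lodhi}, follow the same route and treat uniform weights, with $L$ in place of $L-\mu$.

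Hu, Wright and Lessard \cite{HWL} recover the SVRG rate from a small semidefinite program. Li, Wang and Giannakis \cite{LWG} handle geometric weights by estimate sequences, and Sebbouh et al.\ \cite{SGJBG} analyze a geometrically weighted variant by a Lyapunov function. All three rest on the same bounds at $x_*$. Allen-Zhu \cite[Lemma~2.4]{AZ} avoids $x_*$ by using co-coercivity between $x$ and $y$. His variance bound contains an inner product, which is cancelled by the momentum of his accelerated method.

The closest relative of our lemma is a classical inequality for smooth convex functions \cite[Theorem~2.1.5]{Nesterov}, whose midpoint case reads
\begin{equation}\label{eq:classical}
\|f_i'(y)-f_i'(x)\|^2\le 4L\left[f_i(x)+f_i(y)-2f_i\!\left(\tfrac{x+y}{2}\right)\right].
\end{equation}
This controls $G-g$. Our observation is that a direct argument, with the midpoint displaced by $-g/(2L)$, controls $G$ itself and yields exactly the constants in \eqref{eq:moment}. We have not seen this argument in the literature on variance reduction. It borrows two familiar devices: viewing $G$ as the gradient of a linearly perturbed loss, as in \cite{JZ}, and testing smoothness along a gradient step, as in the usual proof of \eqref{eq:coco}.

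\subsection{Outline}

Section~\ref{sec:method} recalls the assumptions and the method, and Section~\ref{sec:summary} compares our proof with earlier ones. The complete proof is in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} concludes.

\section{Semi-Stochastic Gradient Descent}\label{sec:method}

We work under the hypotheses of \cite{KR}.

\begin{assumption}\label{ass:smooth}
Each $f_i$ is convex and differentiable, and there is $L>0$ such that
\begin{equation}\label{eq:smooth}
f_i(z)\le f_i(x)+\langle f_i'(x),z-x\rangle+\frac L2\|z-x\|^2\qquad\text{for all $i$ and all }x,z\in\R^d.
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:strong}
There is $\mu\in(0,L]$ such that
\begin{equation}\label{eq:strong}
f(z)\ge f(x)+\langle f'(x),z-x\rangle+\frac\mu2\|z-x\|^2\qquad\text{for all }x,z\in\R^d.
\end{equation}
\end{assumption}

The method is given as Algorithm~\ref{alg}. One pass of its outer loop is called an \emph{epoch}, and all random draws are independent. For parameters $m$, $h$ and $\nu$, we set
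\[
q\eqdef1-\nu h,\qquad \beta\eqdef\sum_{t=1}^m q^{m-t}.
\]

\begin{algorithm}[ht]
\begin{algorithmic}
\State \textbf{parameters:} starting point $x_0$, maximal epoch length $m$, stepsize $h$, and $\nu\in[0,\mu]$
\For{$j=0,1,2,\dots$}
  \State $g_j\gets f'(x_j)$ and $y_{j,0}\gets x_j$
  \State Draw $t_j\in\{1,\dots,m\}$, giving the value $t$ probability $q^{m-t}/\beta$
  \For{$t=0,\dots,t_j-1$}
    \State Draw $i$ uniformly from $\{1,\dots,n\}$
    \State $y_{j,t+1}\gets y_{j,t}-h\left(g_j+f_i'(y_{j,t})-f_i'(x_j)\right)$
  \EndFor
  \State $x_{j+1}\gets y_{j,t_j}$
\EndFor
\end{algorithmic}
\caption{S2GD \cite{KR}}\label{alg}
\end{algorithm}

\section{Summary of Results}\label{sec:summary}

\begin{enumerate}
\item \textbf{The second moment in one step.} Lemma~\ref{lem:mid} bounds $\Exp\|G\|^2$ by a three-line calculation whose only inequalities are the definitions of convexity and smoothness. The direction $G$ is never split, and the vectors $f_i'(x_*)$ never appear.

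\item \textbf{Full strength.} Theorem~\ref{thm:main} is \cite[Theorem~4]{KR}, for every $\nu\in[0,\mu]$ and with the factor $L-\mu$. The algorithm in \cite{KR} returns $y_{j,t_j}$, while the proof there treats $y_{j,t_j-1}$. We cover both rules.

\item \textbf{Comparison with existing proofs.} Table~\ref{tbl} lists the ingredients of each proof. The saving is in the second moment bound. The summation is that of \cite{KR}, shifted by one index.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & SVRG \cite{JZ,Lodhi} & S2GD \cite{KR} & This paper\\
\hline\hline
Co-coercivity \eqref{eq:coco} & proved, used twice & cited, used twice & no\\
Splitting of $G$, Young's inequality & yes & yes & no\\
Variance identity & yes & yes & no\\
Convexity at a midpoint & no & no & once\\
\hline
$\|g\|^2\ge2\mu[f(x)-f(x_*)]$ & no (weaker rate) & yes & yes\\
Summation over an epoch & uniform & geometric & geometric\\
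\hline
\end{tabular}
\caption{Ingredients of three proofs of linear convergence.}\label{tbl}
\end{table}

\section{Complexity Analysis: Strongly Convex Loss}\label{sec:analysis}

We begin with the second moment. The idea is to push the points $y$ and $x-g/L$ in opposite directions by the same multiple of $G$. Each of them becomes random, but their midpoint stays fixed, so the losses can be averaged there.

\begin{lemma}\label{lem:mid}
Let Assumption~\ref{ass:smooth} hold. Fix $x,y\in\R^d$, let $g=f'(x)$, and let $G$ be as in \eqref{eq:G}. Then, with $p\eqdef\frac12(y+x-g/L)$,
\[
\Exp\|G\|^2\le4L\,[f(y)+f(x)-2f(p)]-2\|g\|^2.
\]
\end{lemma}

\begin{proof}
The function $\phi(z)\eqdef f_i(z)+\langle g-f_i'(x),z\rangle$ differs from $f_i$ by a linear term of mean zero. Hence it is convex, satisfies \eqref{eq:smooth}, and has $\Exp\phi(z)=f(z)$ for each fixed $z$. Also, $\phi'(y)=G$ and $\phi'(x)=g$. Put $v=G/(2L)$. Convexity, followed by \eqref{eq:smooth} at $y$ and at $x$, gives
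\begin{align*}
2\phi(p)&\le\phi(y-v)+\phi(x-g/L+v)\\
&\le\left[\phi(y)-\langle G,v\rangle+\tfrac L2\|v\|^2\right]+\left[\phi(x)-\tfrac1{2L}\|g\|^2+\tfrac L2\|v\|^2\right]\\
&=\phi(y)+\phi(x)-\tfrac1{2L}\|g\|^2-\tfrac1{4L}\|G\|^2.
\end{align*}
Since $x$, $y$ and $p$ do not depend on $i$, taking expectations proves the claim.
\end{proof}

The convergence theorem now follows by summation.

\begin{theorem}[Kone\v{c}n\'y and Richt\'arik]\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:strong}, run S2GD with $0\le\nu\le\mu$, $0<h<\frac1{2L}$ and $m$ such that
\[
c\eqdef\underbrace{\frac{(1-\nu h)^m}{\beta\mu h(1-2Lh)}}_{c_1}+\underbrace{\frac{2(L-\mu)h}{1-2Lh}}_{c_2}<1.
\]
Then, for every $j\ge0$,
\[
\Exp\left(f(x_j)-f(x_*)\right)\le c^j\left(f(x_0)-f(x_*)\right).
\]
\end{theorem}

\begin{proof}
Condition on $x_j=x$ and drop the index $j$ from $g_j$ and $y_{j,t}$. As $t_j$ is independent of the sampled indices, we may let the recursion $y_{t+1}=y_t-hG_t$ run for $t=0,\dots,m$ and draw $t_j$ afterwards. Here $G_t$ is the direction \eqref{eq:G} at $y=y_t$. Write
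\[
r_t\eqdef\Exp\|y_t-x_*\|^2,\qquad \delta_t\eqdef\Exp f(y_t)-f(x_*).
\]
Strong convexity \eqref{eq:strong} gives
\begin{equation}\label{eq:three}
\mu r_0\le2\delta_0,\qquad \|g\|^2\ge2\mu\delta_0,\qquad \Exp\langle f'(y_t),y_t-x_*\rangle\ge\delta_t+\tfrac\nu2r_t.
\end{equation}
For the first bound, expand around $x_*$. For the second, expand around $x$ and minimize both sides over $z$. For the third, expand around $y_t$, take $z=x_*$ and use $\nu\le\mu$.

Given $y_t$, the direction $G_t$ has mean $f'(y_t)$ and obeys Lemma~\ref{lem:mid}, in which $f(p)\ge f(x_*)$. Together with \eqref{eq:three}, this yields
\begin{align}
r_{t+1}&=r_t-2h\,\Exp\langle f'(y_t),y_t-x_*\rangle+h^2\,\Exp\|G_t\|^2\notag\\
&\le qr_t-2h\delta_t+4h^2\left[L\delta_t+(L-\mu)\delta_0\right]\notag\\
&=qr_t-2h(1-2Lh)(\delta_t-c_2\delta_0).\label{eq:step}
\end{align}
Since $c_2<1$ and $0<q\le1$, the case $t=0$ shows that $r_1\le r_0\le2\delta_0/\mu$. Now average \eqref{eq:step} over $t=1,\dots,m$ with the probabilities $q^{m-t}/\beta$ of $t_j$. The distances telescope:
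\[
\Exp f(x_{j+1})-f(x_*)=\sum_{t=1}^m\frac{q^{m-t}}{\beta}\,\delta_t
\le c_2\delta_0+\frac{q^mr_1-r_{m+1}}{2\beta h(1-2Lh)}\le(c_2+c_1)\,\delta_0.
\]
Taking the expectation over $x_j$ and inducting on $j$ completes the proof.
\end{proof}

Two comments are in order.

\begin{enumerate}
\item \textbf{The other output rule.} Lemma~3 of \cite{KR} describes the rule $x_{j+1}=y_{j,t_j-1}$, which for $\nu=0$ is SVRG. For this rule, average \eqref{eq:step} over $t=0,\dots,m-1$ with the probabilities $q^{m-1-t}/\beta$. The numerator in the last display becomes $q^mr_0-r_m$, and the rate is again $c$.

\item \textbf{Sharpness of the lemma.} Nothing is lost by the shorter route. As the proof above shows, Lemma~\ref{lem:mid} implies \eqref{eq:moment}. It can also be strictly stronger. For $f_i(z)=\frac L2\|z-a_i\|^2$ we have $G=L(y-x_*)$ and $p=\frac12(y+x_*)$, so both sides of the lemma equal $L^2\|y-x_*\|^2$ for all $x$ and $y$. The right side of \eqref{eq:moment}, with $\mu=L$, is twice as large.
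\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

The linear rate of S2GD, with its original constants, follows from one midpoint inequality and one telescoping sum. The high probability bounds and the $O((n+L/\mu)\log(1/\varepsilon))$ work estimate for accuracy $\varepsilon$ in \cite{KR} are deduced from this rate, so they inherit the shorter proof. Since Lemma~\ref{lem:mid} holds for arbitrary $x$ and $y$, it can also replace the standard derivation of \eqref{eq:moment} for other methods that use the direction \eqref{eq:G}.

\end{document}
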